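# On Minimizing the Probability of Misclassification One Row at a Time for Two Equally Likely Normal Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear feature selection for two equally likely normal populations in $n$ dimensions, with known means and known nonsingular covariance matrices. Guseman and Walker suggested building the transformation matrix one row at a time. We study the procedure in which each new row minimizes the probability of misclassification exactly, the earlier rows being fixed.

We prove that after $k\ge2$ rows this probability exceeds its minimum over all $k\times n$ matrices by at most $K(\log k)^K/\sqrt k$. Here $K$ is an absolute constant, independent of the dimension and of the populations. Each row is obtained from a search over one real parameter. The exponent $1/2$ cannot be improved by any method that only appends rows. The guarantee is additive, and an example shows that the ratio of the two probabilities can be arbitrarily large.

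## 1. Introduction

Let $\Pi_1,\Pi_2$ be equally likely normal populations in $E^n$, with means $\mu_1,\mu_2$ and positive definite covariance matrices $\Sigma_1,\Sigma_2$. A $k\times n$ matrix $B$ of rank $k$ transforms their densities into normal densities $p_i(y,B)$ on $E^k$. The Bayes rule based on the transformed observation has probability of misclassification
$$g(B)=\tfrac12\int\min\{p_1(y,B),p_2(y,B)\}\,dy .$$
Let $g_k^*$ be the minimum of $g$ over all such $B$.

Guseman and Walker [1] differentiated $g$ for $k=1$ and minimized it by descent; see also [2]. They closed by suggesting that a matrix with several rows be determined one row at a time. Accordingly, let $B_0$ be empty, and obtain $B_{j+1}$ from $B_j$ by appending a row that minimizes $g$. Ties may be broken in any way. We call this the *stepwise procedure*. Our main result, Theorem 2, is that
$$g(B_k)\le g_k^*+\frac{K(\log k)^K}{\sqrt k}\qquad(2\le k\le n).$$
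Both sides refer to the same number of features. Theorem 1 reduces each step to a scalar search. Theorems 3 and 4 show that the bound is sharp up to the logarithmic factor and has no multiplicative counterpart.

We remark that forward selection of *coordinates* behaves quite differently. Any monotone ordering of the errors of the coordinate subsets can occur for normal populations [3], and forward selection can fail even for independent coordinates [4]. The usual guarantee for a greedy method, the fraction $1-1/e$ of [5], requires submodularity, and in Gaussian detection it is applied to substitute criteria [6].

For linear combinations, Kadota and Shepp [7] treated equal means by extreme generalized eigenvectors. Anderson and Bahadur [8] found the admissible linear classification rules, and Wu and Hao [9] studied the best single feature. Chen and Kortje [10] proposed two constructions for the Kullback–Leibler criterion, and described the problem with unequal means and covariances as largely unsolved. We know of no earlier performance bound for the stepwise procedure.

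It is convenient to change variables so that $\Pi_1=N(0,I)$ and $\Pi_2=N(\mu,I+D)$. We call $(D,\mu)$ a *pair*. Only the row space $V$ of $B$ matters. The transformed populations form the compressed pair $(D_V,\mu_V)$, which we also denote by $V$. The row space of $B_j$ is $V_j$. Direct sums of pairs are written $\oplus$, and $Z(C)$ is the pair $(C,0)$.

For a pair $A$ with densities $p_1,p_2$, put
$$L_A=\log(p_1/p_2),\qquad R(A)=\int\min(p_1,p_2)=E\min(e^{L_A},1).$$
Thus $R=2g$. Expectations refer to $\Pi_2$ unless otherwise indicated.

If $\|T\|\le1$ and $\xi$ is independent standard normal noise, then $Tx+(I-TT^T)^{1/2}\xi$ has the pair $(TDT^T,T\mu)$. We call this a *degradation*. Its value of $R$ is at least that of the row space of $T$. In particular, a summand $Z(d)$ can be degraded to $Z(d')$ for any $d'$ between $0$ and $d$.

Let $A$ have eigenvalues $d_l$ and corresponding mean components $m_l$. Then
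$$\Lambda_A(z):=\log\int p_1^zp_2^{1-z}=-\frac12\sum_l\Big[\log(1+zd_l)-z\log(1+d_l)+\frac{z(1-z)m_l^2}{1+z d_l}\Big].$$
Fourier inversion of $e^{-|x|/2}$ gives
$$R(A)=\frac1{2\pi}\int\frac{e^{\Lambda_A(1/2+iy)}}{1/4+y^2}\,dy. \tag{1}$$
Throughout, $c$ denotes positive absolute constants. The formula for $\Lambda_A$ gives
$$R(A)\le e^{\Lambda_A(1/2)}\le e^{-c\sum\min(d_l^2,1)},\qquad |e^{\Lambda_A(1/2+iy)}|\le\prod_l\big(1+\tfrac14y^2\min(d_l^2,1)\big)^{-1/4}. \tag{2}$$
For $A=Z(e^\nu-1)$ it can also be written
$$\Lambda_A(\tfrac12+iy)=-\frac{1/4+y^2}{2}\int_0^\nu\frac{\omega(t)}{1+iy\,\omega(t)}\,dt,\qquad \omega(t)=2\tanh(t/2). \tag{3}$$

## 2. Adding One Row

Let $V$ be a subspace, and condition on the component $x\in V$ of the observation. Under $\Pi_1$ the component in $V^\perp$ is standard normal. Under $\Pi_2$ it has an affine mean $M(x)$ and a covariance matrix $I+C_V$.

The matrix $(I+C_V)^{-1}$ is the compression of $(I+D)^{-1}$ to $V^\perp$. Hence conditioning on one more coordinate produces interlacing eigenvalues. For $U\subset V^\perp$, let $C_{U|V}$ be the compression of $C_V$ to $U$.

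Call $V$ *simple* if $M(x)=a(x)u$ for a scalar affine function $a$ and a unit vector $u\in V^\perp$. Equivalently, $\mu$ and $DV$ span at most one dimension modulo $V$. If $a\equiv0$, the choice of $u$ is arbitrary. The zero subspace is simple.

**Lemma 1.** *Let $q_1,q_2$ be the densities of $N(0,1)$ and $N(a,1+d)$, and let $\alpha_1,\alpha_2>0$. Then $\int\min(\alpha_1q_1,\alpha_2q_2)$ is nonincreasing in $|a|$. It is strictly decreasing if $(\alpha_1-\alpha_2)d\ge0$.*

Proof: Let $a>0$ and $d<0$. The set where $\alpha_2q_2>\alpha_1q_1$ is empty or is an interval centered at $a/|d|>a$. It is nonempty if $\alpha_2\ge\alpha_1$. If it is empty, the integral has its largest possible value $\alpha_2$. Otherwise, keep this decision region fixed and increase $a$. Its probability under $q_2$ then grows at a positive rate.

For $d=0$ the region is a right half-line and the same argument applies. For $d>0$, exchange the populations. This proves the lemma.

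Diagonalizing $C_{U|V}$ and applying Lemma 1 to each coordinate, we obtain for every $V$ and every $U\subset V^\perp$
$$R(V+U)\le R\big(V\oplus Z(C_{U|V})\big). \tag{4}$$

**THEOREM 1.** *Let $V\ne E^n$ be simple, let $C=C_V$, and let the unit vector $b\in V^\perp$ minimize $R(V+b)$. Then $V+b$ is simple; consequently every $V_j$ is simple.*

*If $a\not\equiv0$, then $(\cos\varphi\,C+\sin\varphi\,I)b$ is a multiple of $u$ for some real $\varphi$. If $a\equiv0$, the minimum is attained at an eigenvector for the largest or the smallest eigenvalue of $C$.*

Proof: Given $x$, the new coordinate $y$ has the pair $(\theta,\,a(x)\,b\cdot u)$, where $\theta=b^TCb$. If $a\equiv0$, the last assertion follows by degradation.

Let $a\not\equiv0$. Each of the sets $\{p_1\ge p_2\}$ and $\{p_2\ge p_1\}$ in $V$ has positive probability. By Lemma 1, $R(V+b)$ is therefore strictly decreasing in $|b\cdot u|$ for fixed $\theta$. If $b,Cb,u$ were linearly independent, the implicit function theorem would let us increase $|b\cdot u|$ while keeping $|b|$ and $\theta$ fixed. So they are dependent, which is the asserted relation.

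Let $P$ project onto $(V+b)^\perp$. The new conditional mean is
$$a(x)Pu+\frac{y-a(x)\,b\cdot u}{1+\theta}\,PCb. \tag{5}$$
Either $a\equiv0$, or $Pu$ and $PCb$ are dependent. In both cases $V+b$ is simple. This completes the proof of Theorem 1.

Taking $b=u$ in (5) gives a fact that we use repeatedly. If $V$ is simple, $\|C_V\|\le\lambda\le\frac12$ and $W=V+u$, then the conditional mean given $W$ is
$$\eta v,\qquad |v|\le2\lambda, \tag{6}$$
where $v$ is a fixed vector and the affine function $\eta$ is standard normal under $\Pi_2$. Thus one more feature makes the conditional mean small, however large $a(x)$ may be.

We also need to count eigenvalues. For a symmetric matrix $A$ with eigenvalues $\theta_l$, put
$$S_\lambda(A)=\sum_l\min(\theta_l^2,\lambda^2),\qquad w_\lambda(A)=\sum_l(1-\theta_l^2/\lambda^2)_+=\dim A-\lambda^{-2}S_\lambda(A).$$
By interlacing, $S_\lambda$ does not increase under compression. The quantity $w_\lambda$ is nondecreasing in $\lambda$. A perturbation of rank $r$ changes the number of eigenvalues in an interval by at most $r$, so it changes $w_\lambda$ by at most $r$.

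Let $V'=V+U$ with $U\subset V^\perp$. The Schur complement formula gives
$$\operatorname{rank}\big(D_{V'}-D_V\oplus C_{U|V}\big)\le2\quad\text{if $V$ is simple}, \tag{7}$$
$$\operatorname{rank}\big(C_V-C_{U|V}\oplus C_{V'}\big)\le2\quad\text{if $V'$ is simple}. \tag{8}$$
Indeed, in each case the off-diagonal block has rank at most one, and the Schur correction has its range in the same line.

## 3. Estimating the Gain from One Row

In this section and the next, $k$ is larger than an absolute constant. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|/Y$ is bounded by a fixed power of $\log k$. A quantity is *negligible* if it is $O(k^{-A})$ for every fixed $A$. All bounds are uniform in the populations and in $n$.

We use two standard facts about a standard normal vector.

* A polynomial $Y$ of degree at most two satisfies $\|Y\|_4\le3\|Y\|_2$ and $P(|Y|>t\|Y\|_2)\le c^{-1}e^{-ct}$ [11, Chapters 5 and 6]. If $EY=0$, the first bound implies $P(Y\ge c\|Y\|_2)\ge c$.
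* A locally Lipschitz function satisfies $E|F-EF|\le\sqrt{\pi/2}\,E|\nabla F|$ [12].

Suppose coordinates are adjoined to a pair, and let $Y$ be their conditional log-likelihood ratio. The resulting decrease in $R$, which we call the *gain*, is $E\Psi(L)$. Here
$$\Psi(x)=\min(e^x,1)-E\min(e^{x+Y},1),$$
with the expectation taken conditionally on the old coordinates. Since $Ee^Y=1$, Jensen's inequality gives $0\le\Psi\le1$. Moreover, $\Psi$ is $1$-Lipschitz and $\int\Psi=-EY$.

**Lemma 2.** *Let $R(A)\ge k^{-1/2}$, $1/k\le\kappa\le\frac12$ and $|d|\ge\kappa$. Then*
$$R(A)-R(A\oplus Z(d))\gtrsim\kappa^2R(A).$$

Proof: By degradation we may take $|d|=\kappa$. Then $\Psi(0)$ is the total variation distance between $N(0,1)$ and $N(0,1+d)$, which is at least $c\kappa$. Hence $\Psi\ge c\kappa$ on an interval $|x|\le c\kappa$. It suffices to show that $P(|L_A|\le c\kappa)\gtrsim\kappa R(A)$. This is clear if $L_A\equiv0$.

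Otherwise, let $t\in(0,1)$ minimize $\Lambda=\Lambda_A$. Under the normal law $P_t\propto p_1^tp_2^{1-t}$, the polynomial $L=L_A$ has mean zero and standard deviation $\sigma>0$. Each of the events $L\ge c\sigma$ and $L\le-c\sigma$ has probability at least $c$. Now
$$R(A)^{-1}\ge e^{-\Lambda(t)}=E_te^{-tL}=E_te^{(1-t)L}\ge ce^{c\sigma/2},$$
so $\sigma\lesssim1$.

Put $h=c\min(\sigma,\kappa)$, and let $F$ be $L$ truncated to $[-h,h]$. Use coordinates in which $P_t$ is standard normal. Then $|\nabla L|\le\sigma\log k$ outside an event of negligible probability, and
$$ch\le E_t|F-E_tF|\lesssim\sigma\big[P_t(|L|\le h)+\text{negligible}\big].$$
Thus $P_t(|L|\le h)\gtrsim h/\sigma\gtrsim\kappa$. Finally, $dP=e^{\Lambda(t)-tL}dP_t$ and $e^{\Lambda(t)}\ge R(A)$. The lemma follows.

Lemma 2 loses logarithmic factors. The next lemma gives the gain with a small *relative* error, once the old coordinates make the density of $L$ smooth.

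**Lemma 3.** *There is a fixed power $Q_0$ of $\log k$ with the following property. Let $1/k\le\lambda\le k^{-1/5}$ and $Q_0\lambda\le s\lesssim1$. Suppose that $\dim V\le k+1$ and $S_\lambda(D_V)\ge s^2$. Then $L_V$ has a continuous density. Denote its value at $0$ by $\rho(V)$. Up to negligible terms, the following hold.*

*(a) If $V$ is simple and $U\subset V^\perp$, then*
$$|\rho(V+U)-\rho(V)|\lesssim\frac{R(V)-R(V+U)}{s^2}.$$

*(b) Adjoin to $V$ one coordinate with conditional pair $(d,a(x))$, where $a$ is affine, $|d|\le\lambda$ and $Ea^2\le4\lambda^2$. The gain is*
$$\rho(V)\big[\tfrac14d^2+\tilde O(\lambda^3/s+Ea^2)\big].$$

Proof: In both parts, the conditional law of the new coordinates depends on $x$ through one affine function $a$. We first split off from $L_V$ a smooth summand independent of $a$.

Order the eigenvalues of $D_V$ by decreasing modulus. Comparison with the harmonic series gives an index $N$ such that $d_0=\min(|\theta_N|,\lambda)$ satisfies $Nd_0^2\ge s^2/(2\log k)$. In coordinates in which $\Pi_2$ is standard normal, $L_V$ has Hessian $-D_V$. At least half of the first $N$ eigenvalues have the same sign. So there is a subspace of dimension $M\ge N/2-1$ along which $a$ is constant and the Hessian is definite, with eigenvalues of modulus at least $d_0$.

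Conditionally on the orthogonal coordinates, $L_V$ equals a constant plus or minus
$$\sum_{l\le M}\tfrac12d_l(\xi_l+\beta_l)^2,\qquad d_l\ge d_0 .$$
The Laplace transform of the $l$th term at $t\ge 0$ is
$$(1+d_0t)^{-1/2}\cdot\Big(\frac{1+d_0t}{1+d_lt}\Big)^{1/2}\cdot\exp\Big(-\frac{\beta_l^2d_lt}{2(1+d_lt)}\Big).$$
The last two factors are transforms of compound Poisson laws. Their Lévy densities are $(e^{-x/d_l}-e^{-x/d_0})/(2x)$ and a multiple of $e^{-x/d_l}$. Hence, in distribution,
$$(L_V,a)=(G+L',a),\qquad G=\pm\tfrac12d_0\chi^2_M,$$
with $G$ independent of $(L',a)$.

We have $d_0\sqrt M\gtrsim s$ and $d_0\ge k^{-2}$. For large $Q_0$ we also have $M\ge\log^3k$. The density $q_M$ of $\chi^2_M$ satisfies
$$q_M'/q_M=\frac{M-2-x}{2x},\qquad q_M'=\tfrac12(q_{M-2}-q_M).$$
Use the first identity for $|x-M|\le\sqrt M\log k$. Elsewhere use the second, with the chi-square tail bound. It follows that the density $q$ of $G$ satisfies
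$$|q^{(i)}|\le\tilde O(s^{-i})\,q+e\qquad(i=1,2), \tag{9}$$
where $e\ge0$ has negligible supremum and negligible integral.

For (a), put $r_V(\tau)=E\min(e^{L_V-\tau},1)$. The density of $L_V$ is $-(r_V''+r_V')$. The difference $f=r_V-r_{V+U}$ has the form
$$f(\tau)=\int q(x+\tau)\,E\Psi_a(L'+x)\,dx,\qquad 0\le\Psi_a\le1 .$$
By (9), $|f^{(i)}(0)|\lesssim f(0)/s^i$, up to negligible terms. Since $\rho(V+U)-\rho(V)=f''(0)+f'(0)$ and $f(0)=R(V)-R(V+U)$, part (a) follows.

For (b), discard the negligible event $|a|>(Ea^2)^{1/2}\log k$. For $x>0$ and $x<0$ respectively, $\Psi_a(x)$ is at most $P_2(Y<-x)$ and $e^xP_1(Y>-x)$. Here $P_i$ is the conditional law under $\Pi_i$. These tails are negligible, in supremum and in integral, for $|x|>\lambda\log^3k$. On the remaining interval, (9) and Gronwall's inequality give
$$q(x-L')=q(-L')\big(1+\tilde O(\lambda/s)\big)+\text{negligible},$$
provided $Q_0$ is large enough. The gain is $E\int q(x-L')\Psi_a(x)\,dx$. We have $Eq(-L')=\rho(V)$ and
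$$\int\Psi_a=\tfrac12\big(a^2+d-\log(1+d)\big)=\tfrac14d^2+\tilde O(\lambda^3+Ea^2).$$
This proves (b), and with it the lemma.

## 4. Bounding the Probability of Misclassification

Put
$$\kappa_j=\|C_{V_j}\|,\qquad \delta_j=R(V_j)-R(V_{j+1}).$$
By interlacing, $\kappa_j$ is nonincreasing. By (4), $\delta_j$ is at least the gain from $Z(d)$, where $d$ is an eigenvalue of $C_{V_j}$ of modulus $\kappa_j$. If $R(V_k)\ge k^{-1/2}$, repeated use of Lemma 2 therefore gives
$$\kappa_j\lesssim j^{-1/2}\qquad(\sqrt k\le j<k). \tag{10}$$

The main step is to show that the procedure wastes few rows. Nearly all the selected eigenvalues must be nearly as large as the largest one left behind.

**Lemma 4.** *Suppose that $R(V_k)\ge k^{-1/2}$ and $\kappa:=\kappa_{k-1}\ge1/k$. Then $w_\kappa(D_{V_{k-1}})\lesssim1/\kappa$.*

Proof: We divide the steps $0,\dots,k-2$ into intervals. To the interval $j,\dots,j+r-1$ belong the space $V=V_j$ and the $r$-dimensional space $U=V_{j+r}\ominus V_j$. By (7),
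$$w_\kappa(D_{V_{k-1}})\le\sum_{\text{intervals}}\big(w_\kappa(C_{U|V})+2\big). \tag{11}$$
To *discard* an interval means to use the trivial bound $w_\kappa(C_{U|V})\le r$.

Discard the steps $j<\sqrt k$. By (10), their number is $\tilde O(1/\kappa)$. Group the remaining steps into *levels* according to the dyadic number $\lambda$ with $\lambda/2<\kappa_j\le\lambda$. Thus $\kappa\le\lambda\le k^{-1/5}$. It suffices to show that each level contributes $\tilde O(1/\lambda)$ to (11).

Fix a level. We use two powers $H$ and $Q\ge Q_0$ of $\log k$, chosen in that order. Implied factors in (13)–(15) and in Step 1 do not depend on $H$ or $Q$. Those in Step 3 depend on $H$ only.

For an interval starting in this level, put $W=V+u$. Let $C'$ be the conditional matrix, given $W$, of $(W+U)\ominus W$. The choice of the stepwise row and interlacing give
$$R(W)\ge R(V_{j+1}),\qquad \|C'\|\le\lambda,\qquad \|C'\|_F^2\le\|C_{U|V}\|_F^2+2\lambda^2 . \tag{12}$$

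*Step 1. Obtaining smoothness.* Discard the first $r=\lceil Q^2/\lambda\rceil$ steps of the level. If the level is shorter, discard all of it.

For this interval put $h^2=\|C'\|_F^2+\lambda^2$. By (6), the conditional log-likelihood ratio of $W+U$ given $W$ is a quadratic polynomial in standard normal variables, with $L^2$ norm $O(h+h^2)$. It is $\tilde O(h+h^2)$ outside a negligible event. Therefore
$$R(V_{j+r})\ge R(W+U)\ge e^{-\tilde O(h+h^2)}R(V_{j+1})-\text{negligible}.$$
Lemma 2, applied to the last $r-1$ steps, now gives $(r-1)\lambda^2\lesssim h+h^2$. For large $Q$ this forces $h\ge2Q\lambda$. By (7) and (12), at every later step $j$ of the level we have
$$s^2:=S_\lambda(D_{V_j})\ge Q^2\lambda^2 .$$

Also $s\lesssim1$ by (2). So Lemma 3 applies to $V=V_j$ and to its extensions. Write $\rho=\rho(V_j)$. Comparing Lemmas 2 and 3(b) for $Z(\lambda)$ gives $\rho\gtrsim k^{-1/2}$. Negligible terms can thus be absorbed in the estimates below.

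*Step 2. Bounding the gain of a short interval.* Let $1\le r\le s/\lambda$, and put
$$F=R(V)-R(W+U),\qquad F_0=R(V)-R(W)\le\delta_j .$$
Adjoin the eigenvectors of $C'$ to $W$ one at a time. They are conditionally independent given $W$. By (6), their conditional pairs are $(d_l,\eta v_l)$ with $\sum v_l^2\le4\lambda^2$.

By Lemma 3(a), every intermediate density at zero is $\rho+\tilde O(F/s^2)$. Summing Lemma 3(b) and using (12), we obtain
$$F-F_0\le\big(\rho+\tilde O(F/s^2)\big)\big(\tfrac14\|C_{U|V}\|_F^2+\tilde O(\lambda^2)\big). \tag{13}$$
The second factor is $\tilde O(r\lambda^2)$, and $r\lambda^2/s^2\le1/Q$. For large $Q$, it follows that
$$F-F_0\lesssim r\lambda^2\big(\rho+\delta_j/s^2\big). \tag{14}$$

Take $r=2$. By (12),
$$\delta_{j+1}\le R(W)-R(W+U)\lesssim\lambda^2\rho+\delta_j/Q^2 . \tag{15}$$
Choose $H$, and then $Q$, so large that
$$\delta_j>H\lambda^2\rho\quad\text{implies}\quad\delta_{j+1}\le\delta_j/2 .$$
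Whenever $\delta_j>H\lambda^2\rho$, discard step $j$. Lemma 2 bounds every gain in the level below by $k^{-3}$. Hence only $O(\log k)$ consecutive steps are discarded for this reason.

*Step 3. The remaining intervals.* If $\delta_j\le H\lambda^2\rho$, start a *block* of length $r=\lfloor s/\lambda\rfloor$, cut short if the level ends. By (14), $F\lesssim r\lambda^2\rho$. Substituting in (13) and using $r\lambda\le s$, we find
$$F\le\rho\big(\tfrac14\|C_{U|V}\|_F^2+\tilde O(\lambda^2)\big).$$
Lemma 3(a) gives $\rho(V_i)=\rho(1+\tilde O(\lambda/s))$ throughout the block. By (4) and Lemma 3(b), each step $i$ in the block then satisfies
$$\delta_i\ge\rho\big(\tfrac14\kappa_i^2-\tilde O(\lambda^3/s)\big).$$
The sum of these gains is at most $F$. Consequently,
$$\sum_{i=j}^{j+r-1}\kappa_i^2\le\|C_{U|V}\|_F^2+\tilde O(\lambda^2). \tag{16}$$

Let $c_1\ge c_2\ge\cdots$ be the moduli of the eigenvalues of $C_V$, followed by zeros. Put $\kappa'=\kappa_{j+r-1}$ and $\bar c_l=\max(c_l,\kappa')\le\lambda$. By (8), at most $i-j+2$ eigenvalues of $C_V$ exceed $\kappa_i$ in modulus. Hence $\kappa_{j+l-1}\ge\bar c_{l+2}$ for $1\le l\le r$.

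The ordered moduli $\theta_l$ of the eigenvalues of $C_{U|V}$ satisfy $\theta_l\le c_l$. So (16) gives
$$\sum_{l\le r}(\kappa'^2-\theta_l^2)_+\le\sum_{l\le r}(\bar c_l^2-\theta_l^2)\lesssim\lambda^2 .$$
Since $\kappa'>\lambda/2$ and $\kappa'\ge\kappa$, each block has $w_\kappa(C_{U|V})\lesssim1$.

It remains to count the blocks. By (7) and (16), a full block increases $s^2$ by at least
$$r\lambda^2/4-\tilde O(\lambda^2)\ge s\lambda/8,$$
provided $Q$ is large enough. It therefore increases $s$ by at least $\lambda/20$. As $s\lesssim1$, the level contains $\tilde O(1/\lambda)$ blocks. Its total contribution to (11), including all discarded steps, is $\tilde O(1/\lambda)$. This proves the lemma.

To compare with the optimum, we need nearly optimal subspaces of a special form. Their spanning vectors are those of Anderson and Bahadur [8]. Spans of this kind are known in numerical analysis as rational Krylov subspaces [13].

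**Lemma 5.** *For any pair $(D,\mu)$ of dimension at least $k$, the minimum of $R$ over $k$-dimensional subspaces is approached by spans of $k$ vectors satisfying*
$$(I-t_lD)b_l=\alpha_l\mu\qquad(t_l,\alpha_l\text{ real}). \tag{17}$$
*Every span of vectors of this form is simple.*

Proof: Let $(D',\mu')$ be the pair of an optimal subspace. For $\beta>0$, let the $k$-rowed matrix $T$ minimize the coercive, continuously differentiable function
$$\beta\|T\|_F^2+\|TDT^T-D'\|_F^2+|T\mu-\mu'|^2+\|(TT^T-I)_+\|_F^2 .$$
The minimum is at most $\beta k$. As $\beta\to0$, the degradations defined by $T/\max(1,\|T\|)$ therefore tend to $(D',\mu')$. So the row spaces of the minimizers approach the optimal value of $R$.

The vanishing of the derivative gives
$$A_1T=A_2TD+\alpha\mu^T,$$
where $A_1=\beta I+2(TT^T-I)_+$ is positive definite and $A_2$ is symmetric. Write $A_1=G^TG$ and $A_2=G^T\operatorname{diag}(t_l)G$. The rows of $GT$ then satisfy (17).

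Let $X$ be any span of nonzero vectors satisfying (17). If all $t_l\ne0$, then $DX\subset X+\operatorname{span}\mu$. Otherwise $\mu\in X$ and $DX\subset X+\operatorname{span}D\mu$. In either case $X$ is simple, and the lemma follows.

**THEOREM 2.** *There is an absolute constant $K$ such that, for any two equally likely nonsingular normal populations in $E^n$ and every run of the stepwise procedure,*
$$g(B_k)\le g_k^*+\frac{K(\log k)^K}{\sqrt k}\qquad(2\le k\le n).$$

Proof: We may assume that $k$ is large, that $k<n$, and that $R(V_k)\ge k^{-1/2}$. Put $\kappa=\kappa_{k-1}$, so that $\kappa\lesssim k^{-1/2}$ by (10). Let $W=V_{k-1}+u$. Then $\dim W=k$ and $R(V_k)\le R(W)$. It suffices to prove that
$$R(W)\le2g_k^*+\tilde O(k^{-1/2}).$$

Delete the conditional mean (6) from $\Pi_2$. This changes $\Pi_2$ by $O(\kappa)$ in total variation. It therefore changes $R$ by $O(\kappa)$ on every subspace. The new pair is $W\oplus Z(C_W)$, which is a degradation of
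$$W\oplus Z(\kappa I_n)\oplus Z(-\kappa I_n).$$
Increasing $\kappa$ by an arbitrarily small amount, we may assume that $\kappa>0$ and that $\pm\kappa$ are not eigenvalues of $D_W$.

Apply Lemma 5 to this last pair. A vector satisfying (17) lies in $W$ unless $t_l=\pm1/\kappa$. In that case it is a multiple of $(I\mp D_W/\kappa)^{-1}\mu_W$ plus a vector in the corresponding summand $Z(\pm\kappa I_n)$.

Adjoin these two vectors of $W$, and further coordinates if necessary. We obtain a subspace $X$, simple in $W$, and a diagonal matrix $J$ with entries $\pm\kappa$, such that
$$\dim X+\dim J=k+2,\qquad R(X\oplus Z(J))\le2g_k^*+O(\kappa). \tag{18}$$

The total variation distance between the two populations of $Z(J)$ is $O(\sqrt k\,\kappa)$. Hence
$$R(W)\le R(X)\le R(X\oplus Z(J))+O(\sqrt k\,\kappa).$$
This finishes the proof if $\kappa\le Q_1/k$, where $Q_1$ is any fixed power of $\log k$.

Suppose that $\kappa>Q_1/k$. Let $Y$ be the diagonal matrix formed by truncating the eigenvalues of $C_{W\ominus X|X}$ to $[-\kappa,\kappa]$. By (4) and degradation,
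$$R(W)\le R(X\oplus Z(Y)). \tag{19}$$
Lemma 4 and (7) give
$$w_\kappa(D_X)+w_\kappa(Y)\le w_\kappa(D_W)+2\lesssim1/\kappa .$$

This has two consequences. First, $\dim J=\dim Y+2$, so
$$\big|\|J\|_F^2-\|Y\|_F^2\big|\lesssim\kappa.$$
Second, for large $Q_1$, each of $X\oplus Z(Y)$ and $X\oplus Z(J)$ has at least $k/2$ eigenvalues of modulus at least $\kappa/2$.

By (3), for $|d|\le\frac12$,
$$\Lambda_{Z(d)}(\tfrac12+iy)=-(\tfrac14+y^2)\big[\tfrac14d^2+O(|d|^3(1+|y|))\big].$$
We now use (1), (2) and the inequality $|e^\alpha-e^\beta|\le|\alpha-\beta|\max(|e^\alpha|,|e^\beta|)$. They give
$$\begin{aligned}|R(X\oplus Z(Y))-R(X\oplus Z(J))|&\lesssim\int\big(\kappa+k\kappa^3(1+|y|)\big)\Big(1+\frac{\kappa^2y^2}{16}\Big)^{-k/8}dy\\&\lesssim k^{-1/2}+\sqrt k\,\kappa^2+\kappa\\&\lesssim k^{-1/2}.\end{aligned}$$
Together with (18) and (19), this completes the proof of Theorem 2.

## 5. Computational Procedure

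Theorem 1 allows the procedure to be carried out as follows. Begin with $V=0$, $C=D$ and $M(x)=\mu$.

*Zero conditional mean.* Compare the two extreme eigenvectors of $C$, and append the better one.

*Nonzero conditional mean.* For each $\theta$ between the extreme eigenvalues of $C$, take a unit vector $b$ that maximizes $|b\cdot u|$ subject to $b^TCb=\theta$. Minimize $R(V+b)$ over $\theta$.

In the usual case, $C$ has distinct eigenvalues and $u$ is orthogonal to none of its eigenvectors. It then suffices to search the curve of directions
$$(\cos\varphi\,C+\sin\varphi\,I)^{-1}u,$$
completed by its limits, which are the eigenvectors of $C$.

Each value of $R$ is the single integral (1). After a row is chosen, replace $I+C$ by its Schur complement and update the conditional mean by (5).

For the first row, the curve is the Anderson–Bahadur family
$$(\mu_1-\mu_2)^T\big(t\Sigma_1+(1-t)\Sigma_2\big)^{-1}$$
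with its limits. The starting vector used in [1] is the point $t=\frac12$. Theorem 2 assumes that each scalar search finds a global minimum.

## 6. Two Examples

In this section $O(\cdot)$ hides constants only. The first example shows that the rate in Theorem 2 is forced by the requirement that earlier rows be retained.

**THEOREM 3.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $k$, there are two equally likely normal populations in $E^{4k+1}$, with equal means, such that*
$$\big[g(B')-g_k^*\big]+\big[g(B)-g_{2k}^*\big]\ge\frac c{\sqrt k}$$
*whenever $B$ has $2k$ independent rows and $B'$ consists of its first $k$ rows.*

Proof: Let $A_0=Z(e-1)$, and let $h$ be the density of $L_{A_0}$ under the finite measure $\sqrt{p_1p_2}\,dx$. Then $h(\tau)$ is proportional to $(\frac12-\tau)^{-1/2}e^{c\tau}$ on $\tau<\frac12$. In particular, $h'(0)>0$. For $\gamma>0$ put
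$$E_\gamma(y)=\exp\big(\Lambda_{A_0}(\tfrac12+iy)-\tfrac14\gamma(\tfrac14+y^2)\big),$$
$$I(\gamma)=\frac1{2\pi}\int E_\gamma\,dy,\qquad \beta(\gamma)=\frac{\int iyE_\gamma\,dy}{\int E_\gamma\,dy}.$$
Fourier inversion shows that $I(\gamma)>0$ and that
$$\beta(\gamma)=-\frac2\gamma\,\frac{\int\tau h(\tau)e^{-\tau^2/\gamma}d\tau}{\int h(\tau)e^{-\tau^2/\gamma}d\tau}.$$
This tends to $-h'(0)/h(0)\ne0$ as $\gamma\to0$, and to $0$ as $\gamma\to\infty$. We can therefore fix $\gamma$ with $\beta(\gamma)\ne\beta(2\gamma)$. Fix a real number $\alpha$ strictly between $\frac23\beta(\gamma)$ and $\frac23\beta(2\gamma)$.

Put $\varepsilon=\sqrt{\gamma/k}$. Let $A(p,q)$ be the direct sum of $A_0$ with

* $p$ zero-mean coordinates of log variance ratio $\varepsilon(1+\alpha\varepsilon)$, and
* $q$ zero-mean coordinates of log variance ratio $-\varepsilon$.

The populations are $A(2k,2k)$.

By (3), a coordinate of small log variance ratio $\nu$ contributes
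$$-(\tfrac14+y^2)\big[\tfrac14\nu^2-\tfrac16iy\nu^3+O(\nu^4(1+y^2))\big]$$
to $\Lambda(\frac12+iy)$. Let $j\in\{k,2k\}$ and $p+q\in\{j-1,j\}$. Expanding the exponential in (1) gives
$$R(A(p,q))=r_j-\tfrac12p\,\varepsilon^3I(j\varepsilon^2)\big[\alpha-\tfrac23\beta(j\varepsilon^2)\big]+O(\varepsilon^2), \tag{20}$$
where $r_j$ does not depend on $p$. The remainder is uniform because, by (2), the exponentials are bounded by $(1+c\varepsilon^2y^2)^{-(k-1)/4}$.

The coefficient of $p$ in (20) has modulus at least $c\varepsilon^3$. Its signs at $j=k$ and $j=2k$ are opposite. So the best choices are, up to $O(\varepsilon^2)$, either $(p_k^*,p_{2k}^*)=(k,0)$ or $(p_k^*,p_{2k}^*)=(0,2k)$.

Let $p_k$ and $p_{2k}$ be the numbers of positive eigenvalues of the compressions of $D$ determined by $B'$ and $B$. By interlacing, the $j$-dimensional pair is a degradation of $A(p_j,j-p_j)$. Also $p_k\le p_{2k}\le p_k+k$. In either case,
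$$|p_k-p_k^*|+|p_{2k}-p_{2k}^*|\ge k .$$
By (20), the sum of the two excess errors is at least $ck\varepsilon^3-O(\varepsilon^2)$. This completes the proof of Theorem 3.

The second example shows that Theorem 2 has no multiplicative counterpart, even if additional rows are allowed.

**THEOREM 4.** *For every integer $m\ge2$ and every $M>0$, there are two equally likely normal populations, and a run of the stepwise procedure, for which $g(B_m)\ge Mg_2^*$.*

Proof: Take equal means and $m+2$ independent coordinates. For large $T$, give one coordinate the log variance ratio $3T/2$, give $m-1$ coordinates the value $T^{2/3}$, and give the last two the value $-T$. Constants in this proof may depend on $m$.

For a subset of the coordinates, let $a$ be the sum of its positive log ratios and $-b$ the sum of its negative ones. Integrating $\min(p_1,p_2)$ over the box $|x_l|\le\min(1,e^{\nu_l/2})$, where $\nu_l$ is the log ratio of coordinate $l$, gives
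$$R\ge ce^{-\max(a,b)/2}.$$
If $b=0$, classifying by the box $|x_l|\le T$ gives $R=O(T^me^{-a/2})$. By symmetry, $R=O(T^me^{-b/2})$ if $a=0$.

By Theorem 1, it suffices at each step to compare the extreme remaining coordinates. These bounds show that the procedure first takes the coordinate with log ratio $3T/2$. At each later step, adding a positive coordinate gives $R=O(T^me^{-(a+T^{2/3})/2})$. Adding a negative one leaves $R\ge ce^{-a/2}$. So the procedure takes the $m$ positive coordinates, and
$$g(B_m)\ge c\exp\big(-\tfrac34T-\tfrac12mT^{2/3}\big).$$
The two negative coordinates give $g_2^*=O(T^me^{-T})$. Letting $T\to\infty$ completes the proof of Theorem 4.

## 7. Concluding Remarks

For two equally likely normal populations, the worst additive loss of the stepwise procedure tends to zero as the number of rows grows, uniformly in the dimension and the parameters. No method that only appends rows can improve the exponent $1/2$ of this rate.

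We have not optimized $K$, and the bound gives no useful numerical guarantee for small $k$. We do not know whether the logarithmic factor can be removed.

Equal a priori probabilities are used in Lemma 2 and in the strict monotonicity needed for Theorem 1. With unequal probabilities, every available single row may have zero gain, so some rule for breaking ties would be needed. For three or more populations, the conditional means need not lie on one line, and our argument does not apply.
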